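# On Decoding Deep Random Encoders with a Bottleneck: Near-Optimality and Approximate Sufficiency of Weight Tying

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the weight-tied decoder of a deep random encoder with all other decoders, including those with full knowledge of the weights and unlimited computing power. The encoder has Gaussian weights, noiseless hidden layers, and Lipschitz activations satisfying a nondegeneracy condition that covers ReLU and tanh. Its code is observed in Gaussian noise, and the widths grow proportionally at fixed depth. We prove three results, with constants independent of the depth. First, suppose that the input is Gaussian and the code is narrow, as measured by an explicit parameter $\varepsilon$. Then the posterior mean equals one backward pass through the transposed weights, with one explicit gain per neuron, up to a relative squared error $O(\varepsilon)$. The error is relative to the posterior mean itself, which can be exponentially small in the depth. Second, for a narrow code and any data distribution on the sphere, this pass is an approximately sufficient statistic for every feature such that two samples sharing it are nearly orthogonal with exponentially high probability. Third, for Gaussian input and widths that shrink by any fixed factor per layer, narrowness is not needed. To any prescribed relative accuracy, the posterior mean is then weight-tied in all but a bounded number of layers next to the code.

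## 1 Introduction

Many autoencoders decode with the transposes of their encoding matrices. The practice is supported by the observation that tied and untied models perform comparably (Vincent et al. (2010)). It also underlies the proposal that a deep network can be reversed by running it backwards (Arora et al. (2015); Gilbert et al. (2017)). Li & Nguyen (2019) determined what a deep weight-tied autoencoder computes when its weights are random: a multiple of the input plus Gaussian noise. They interpreted this as "approximate inference", and found that at large depth it falls short of reversing the encoder.

Their result describes one family of decoders, and leaves open how the approximation compares with exact inference. A transpose is a crude substitute for an inverse, and a single pass ignores much of what is known about the encoder. One might therefore expect the loss against the Bayes decoder to compound from layer to layer. We show that, behind a bottleneck, it does not.

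We keep the Gaussian weights and proportional widths of Li & Nguyen (2019). The hidden layers are noiseless, the code is observed in Gaussian noise, and the activations satisfy condition (A) below. We answer three questions.

- **How far is the weight-tied pass from exact inference?** For Gaussian input and a narrow code, a weight-tied linear pass with explicit gains equals the posterior mean up to a small relative error (Theorem 1). This also determines, up to the same error, the variance that the best decoder explains. When the nonlinearity of the layers does not fade with depth, the required narrowness does not depend on the depth.

- **Does the answer rely on Gaussian data?** Keep the code narrow, take any distribution on the sphere, and consider a feature that leaves two samples nearly orthogonal. We bound by a second-order term the information about this feature that the code and the weights hold beyond the output of the tied pass (Theorem 2). For such features the network acts as an additive white Gaussian noise channel.

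- **What if the layers next to the code are not much wider than the code?** For Gaussian input and geometrically shrinking widths, the tied pass is optimal up to a constant factor. Moreover, the posterior mean is approximately weight-tied except in a number of layers that does not grow with the depth (Theorem 4).

The closest earlier work concerns multilayer generalized linear models. Message passing algorithms for them were developed by Manoel et al. (2017) and Fletcher et al. (2018). The limiting free energy was proved for one layer by Barbier et al. (2019), for two by Gabrié et al. (2018), and for any depth by Chen & Xia (2021). The last result is a nested variational formula for bounded i.i.d. inputs and bounded smooth activations. Our decoder can be viewed as one linearized backward sweep of message passing, and its performance can be guessed from state evolution. Our contribution is to prove that no decoder does appreciably better, and to identify the posterior mean as a vector. We use no free energy formula. This lets us include ReLU and non-product data, and track the dependence on depth.

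The difficulty is that the useful part of the code may be an exponentially small fraction of it. An error of the size of the code, however small its prefactor, would swamp the answer at large depth. We therefore propagate a two-replica function of the likelihood from the code to the input. Its slope at zero is the squared norm of the posterior mean, and a convexity inequality turns each layer's additive error into a summable relative error.

Several other lines of work are related. Conditional means given low-dimensional *linear* projections are nearly linear (Hall & Li (1993); Leeb (2013)), and Reeves (2017) uses two replicas to study such projections. Gaussian equivalence for deep networks (Schröder et al. (2023); Camilli et al. (2025)) concerns learning from samples rather than inversion. Shevchenko et al. (2023) and Kögler et al. (2024) study optimized autoencoders with one encoding layer. Joshi et al. (2021) iterate a transposed pass to invert generative networks, and Matzberger & Prochno (2026) study worst-case recovery through random ReLU networks.

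## 2 Setting and Main Theorems

### 2.1 Setting and assumptions

The encoder maps $x\in\mathbb R^{n_0}$ to $x_L\in\mathbb R^{n_L}$ by
$$x_0=x,\qquad x_\ell=W_\ell\,\sigma_{\ell-1}(x_{\ell-1})+b_\ell,\qquad \ell=1,\dots,L,$$
where $\sigma_0$ is the identity. The entries of $W_\ell$ are $\mathcal N(0,\sigma_{W,\ell}^2/n_{\ell-1})$ and those of $b_\ell$ are $\mathcal N(0,\sigma_{b,\ell}^2)$, with $\sigma_{W,\ell}>0$ and $\sigma_{b,\ell}\ge0$. They are independent of each other and of the data. We write $\Theta$ for all weights and biases. We fix $L$ and let $n\to\infty$, with each $n_\ell/n$ tending to a positive limit. Ratios of widths are identified with their limits.

We split the variance of a neuron into a part $\bar s_\ell^2$ common to all inputs and a part $s_\ell^2$ that depends on the input. Let $z,z'$ be independent standard Gaussians, let $\bar s_0=0$ and $s_0=1$, and set
$$\bar\sigma_\ell(t)=\mathbb E\,\sigma_\ell(t+s_\ell z),\qquad \bar s_{\ell+1}^2=\sigma_{W,\ell+1}^2\,\mathbb E\,\bar\sigma_\ell(\bar s_\ell z)^2+\sigma_{b,\ell+1}^2,$$
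$$s_{\ell+1}^2=\sigma_{W,\ell+1}^2\,\mathbb E\big(\sigma_\ell(\bar s_\ell z+s_\ell z')-\bar\sigma_\ell(\bar s_\ell z)\big)^2 .$$
The total variance is $\bar\tau_\ell^2=\bar s_\ell^2+s_\ell^2$. Throughout we assume the following for some $B\ge1$.

**(A)** For $1\le\ell<L$, $\sigma_\ell$ is Lipschitz and nonconstant, and $|\mathbb E\,\sigma_\ell'(\bar\tau_\ell z)|\ge \mathrm{Lip}(\sigma_\ell)/B$.

ReLU satisfies (A) with $B=2$. So does tanh, with $B$ depending only on an upper bound for the weight and bias variances.

A decoder is any measurable function of $\Theta$ and of the observed code
$$y=x_L+s_L\sqrt\Delta\,\xi,$$
where $\Delta>0$ and $\xi\sim\mathcal N(0,I)$ is independent of everything else. The Bayes decoder is $\hat x^*=\mathbb E[x\mid y,\Theta]$.

### 2.2 Main theorems

Consider first $L=1$ with Gaussian input and no bias. Then $\hat x^*=W_1^\top(W_1W_1^\top+\Delta s_1^2I)^{-1}y$. If $n_1\ll n_0$, the inverse is nearly a scalar, so the Bayes decoder is nearly weight-tied. We show that this survives any number of nonlinear layers.

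Define one forward pass that does not involve the input:
$$\mu_0=0,\qquad \mu_\ell=W_\ell\,\bar\sigma_{\ell-1}(\mu_{\ell-1})+b_\ell,\qquad D_\ell=\mathrm{diag}\big(\bar\sigma_\ell'(\mu_\ell)\big).$$
Our weight-tied decoder is
$$\hat x=\frac{\mathsf T_L(y-\mu_L)}{(1+\Delta)s_L^2},\qquad \mathsf T_j=W_1^\top D_1W_2^\top\cdots D_{j-1}W_j^\top .\tag{1}$$
Its activations are linear, with one gain per neuron. Its performance is governed by
$$\lambda_\ell=\frac{\sigma_{W,\ell+1}^2s_\ell^2}{s_{\ell+1}^2}\,\mathbb E\,\bar\sigma_\ell'(\bar s_\ell z)^2,\qquad \Pi_{\ell,j}=\lambda_\ell\cdots\lambda_{j-1},\qquad Q_\ell=\frac{n_L\Pi_{\ell,L}}{1+\Delta},\qquad Q=Q_0,$$
with $\Pi_{j,j}=1$. Here $\lambda_\ell\in[B^{-2},1]$ is the fraction of input-dependent variance that layer $\ell$ transmits linearly, and $\lambda_0=1$. The narrowness of the code is measured by
$$a=n_L\big(1+\log(1+1/\Delta)\big),\qquad \varepsilon_j(t)=\max_{1\le i\le j}\sum_{\ell<i}\sqrt{\frac{t\,\Pi_{\ell,i}}{n_\ell}},\qquad \varepsilon=\varepsilon_L(a).$$
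Constants $c,C>0$ depend only on $B$ unless stated otherwise. Terms $o(n)$ may depend on all fixed parameters.

**Theorem 1.** *Assume (A), $x\sim\mathcal N(0,I_{n_0})$ and $\varepsilon\le c$. Then*
$$\mathbb E\|\hat x^*-\hat x\|^2\le C\varepsilon Q+o(n),\qquad \big|\mathbb E\|\hat x^*\|^2-Q\big|\le C\varepsilon Q+o(n).$$

Thus the least mean squared error over all decoders is $n_0-(1+O(\varepsilon))Q+o(n)$, and (1) attains it to this accuracy.

For structured data the best decoder must also use the prior. The next theorem shows that the tied pass still extracts nearly all the relevant information.

**Theorem 2.** *Assume (A) and $\varepsilon\le c$. Let $(S,x)$ have any joint law with $\|x\|^2=n_0$, independent of $(\Theta,\xi)$, where $S$ takes values in a standard Borel space. Let $x,x'$ be conditionally i.i.d. given $S$, and suppose that for a fixed $\rho\in(0,c]$,*
$$\mathbb P\big(|\langle x,x'\rangle|>\rho n_0\big)\le e^{-2a}.\tag{2}$$
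*Then*
$$I(S;\hat x)\le I(S;y,\Theta)\le I(S;\hat x)+C(\varepsilon+\rho)\rho Q+o(n).$$
*Moreover, $\hat x=(Q/n_0)\,x+\sqrt{\bar q/n_0}\,\xi'+e_n$. Here $\xi'$ is standard Gaussian and independent of $(S,x)$, $\|e_n\|/\sqrt n\to0$ in probability, and $\bar q\in[Q,(1+C\varepsilon^2)Q]$ is deterministic.*

The last assertion is the analogue for (1) of Theorem 1 of Li & Nguyen (2019). The new statement is the upper bound on $I(S;y,\Theta)$. The theorems are proved in Appendices A and B.

*Remark 3.* The information in Theorem 2 can be of order $\rho Q$, in which case the relative loss is $O(\varepsilon+\rho)$. For example, let $S$ consist of $d$ random signs. Copy each into $\rho n_0/(2d)$ coordinates of $x$, and fill the other coordinates with independent signs. Since $a/n_0\le\varepsilon^2$, Hoeffding's inequality gives (2) for $\rho\ge6\varepsilon$. In $\hat x$, each sign is observed at a signal-to-noise ratio close to $\rho Q/(2d)$. If $d$ is a small multiple of $\rho Q$, most signs are recovered, and $I(S;\hat x)$ is of order $\rho Q$ by Fano's inequality.

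## 3 An Analysis at Large Depth

### 3.1 Narrow codes

Let $n_{\min}=\min_{\ell<L}n_\ell$. We always have $\varepsilon\le L\sqrt{a/n_{\min}}$. If $\lambda_\ell\le\bar\lambda<1$ for all $\ell\ge1$, then
$$\varepsilon\le\frac{2}{1-\sqrt{\bar\lambda}}\sqrt{\frac{a}{n_{\min}}}\qquad\text{for every }L.$$
An example is tanh with zero biases and a common $\sigma_W>1$, which lies in the chaotic phase (Poole et al. (2016); Schoenholz et al. (2017)). There $\mu_\ell=0$, each $D_\ell$ is a scalar, and $s_\ell$ converges to a positive limit. A sufficiently small, depth-independent ratio $a/n_{\min}$ therefore makes the posterior mean close to a multiple of
$$W_1^\top W_2^\top\cdots W_L^\top y$$
at every depth, although $Q/n_L$ decays exponentially.

Under Theorem 1 we have $Q\le\varepsilon^2n_0$, so no decoder reverses the encoder. In this regime the lack of reversibility is a property of the encoder, and untying the weights cannot repair it.

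### 3.2 Geometrically shrinking widths

Suppose the width shrinks by only one percent per layer. Then $\varepsilon$ is not small, but the departure from weight tying is confined to the layers near the code.

**Theorem 4.** *Assume (A), $x\sim\mathcal N(0,I_{n_0})$, and $n_{\ell+1}\le\alpha n_\ell$ for all $\ell$, where $\alpha<1$. There are $k_0,c,C$ depending only on $(B,\alpha,\Delta)$ such that the following hold for $L>k_0$.*

*(a) For some deterministic $t>0$,*
$$cQ-o(n)\le n_0-\mathbb E\|x-t\hat x\|^2\le\mathbb E\|\hat x^*\|^2\le CQ+o(n).$$

*(b) For $k_0\le k<L$ there is a vector $\bar g\in\mathbb R^{n_{L-k}}$, depending on $(y,\Theta)$, such that*
$$\mathbb E\|\hat x^*-\mathsf T_{L-k}\,\bar g\|^2\le C\alpha^{k/14}Q+o(n).$$
*For large $n$, it is a convex combination of at most $\exp(C\alpha^{k/14}n_L)$ candidates. The candidates depend only on $y$, the last $k$ weight matrices, and the vectors $\mu_\ell,b_\ell$.*

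The proof is in Appendix C. The other $L-k$ matrices thus enter the optimal decoder only through the pass defining $\mu_\ell$, the transposed pass, and the mixing weights.

### 3.3 The role of the gains

Take ReLU with $\sigma_{W,\ell}^2=2$ and zero biases, and put $\cos\theta_\ell=\bar s_\ell^2/\bar\tau_\ell^2$. For $\ell\ge1$,
$$\lambda_\ell=\Big(1-\frac{\theta_\ell}{\pi}\Big)\frac{1-\cos\theta_\ell}{1-\cos\theta_{\ell+1}},\qquad \pi\cos\theta_{\ell+1}=\sin\theta_\ell+(\pi-\theta_\ell)\cos\theta_\ell .$$
The second equation gives $\theta_\ell=3\pi/\ell+O(\ell^{-2}\log\ell)$ (see also Hayou et al. (2019)), and hence $\Pi_{0,L}\asymp1/L$. Under Theorem 4, both the Bayes decoder and a multiple of (1) explain a variance of order $n_L/L$.

Now replace each $D_\ell$ by a scalar. The computation in Appendix A.4 then replaces $1-\theta_\ell/\pi$ by at most $1/2$, so the explained variance is $O(n_LL^22^{-L})$. Adding the gains removes an exponential loss, while untying the matrices gains at most a constant factor.

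## 4 Discussion

For the encoders considered here, weight tying approximates exact inference with an error that does not compound across layers. Our results take the width to infinity at fixed depth, require $\Delta>0$, and concern random weights. They do not cover expanding encoders, and Theorem 2 makes no claim about $S=x$. We do not know whether the list in Theorem 4 can be reduced to one candidate. It is there because we do not rule out a multimodal posterior. It would also be interesting to know how much of Theorem 1 survives training.

## A Proof of Theorem 1

### A.1 Definitions and notations

In this appendix $x$ is either standard Gaussian or satisfies $\|x\|^2=n_0$. We write $\gamma$ for the standard Gaussian measure and $\gamma(f)=\int f\,d\gamma$. For vectors, $o_P$ and $O_P$ refer to the Euclidean norm.

**Standardization.** Put $Z_\ell=(x_\ell-\mu_\ell)/s_\ell$, $G_\ell=W_\ell/\sigma_{W,\ell}$, and
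$$\varphi_{\ell,i}(t)=\frac{\sigma_{W,\ell+1}}{s_{\ell+1}}\big[\sigma_\ell(\mu_{\ell,i}+s_\ell t)-\bar\sigma_\ell(\mu_{\ell,i})\big],\qquad d_{\ell,i}=\mathbb E\,\varphi_{\ell,i}'(z).$$
Then $Z_0=x$, $\varphi_0$ is the identity, $\mathbb E\varphi_{\ell,i}(z)=0$, and
$$Z_{\ell+1}=G_{\ell+1}\varphi_\ell(Z_\ell).$$
Keeping only the first Hermite coefficient, and using the Gaussian Poincaré inequality, we get
$$\big(\mathbb E\sigma_\ell'(\bar\tau_\ell z)\big)^2\le\mathbb E\,\bar\sigma_\ell'(\bar s_\ell z)^2\le\frac{s_{\ell+1}^2}{\sigma_{W,\ell+1}^2s_\ell^2}\le\mathrm{Lip}(\sigma_\ell)^2 .$$
By (A), each $\varphi_{\ell,i}$ is $B$-Lipschitz and $B^{-2}\le\lambda_\ell\le1$.

**Conditioning on the means.** Let $\mathcal M$ be generated by all $\mu_\ell$ and $b_\ell$. Let $u_\ell$ be the unit vector along $\bar\sigma_\ell(\mu_\ell)$, or zero if that vector vanishes, and put $v_{\ell+1}=G_{\ell+1}u_\ell$. Conditioning on $\mathcal M$ imposes at most one linear constraint per layer. So given $\mathcal M$ the matrices are independent, with
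$$G_{\ell+1}=v_{\ell+1}u_\ell^\top+\tilde G_{\ell+1}(I-u_\ell u_\ell^\top),\tag{3}$$
where $\tilde G_{\ell+1}$ has i.i.d. $\mathcal N(0,1/n_\ell)$ entries.

Given the earlier layers, $\mu_\ell$ has i.i.d. Gaussian entries. By induction, its empirical law converges in probability to $\mathcal N(0,\bar s_\ell^2)$, together with its second moment. Also $\|v_\ell\|$ is bounded by a constant with probability tending to one. By passing to subsequences, it suffices to prove statements in probability along a deterministic sequence of values of $\mathcal M$ with these properties. We do so without further mention. Along such a sequence,
$$\frac1{n_\ell}\sum_i\mathbb E\varphi_{\ell,i}(z)^2\to1,\qquad \frac1{n_\ell}\sum_id_{\ell,i}^2\to\lambda_\ell,\qquad \frac1{n_\ell}\sum_id_{\ell,i}^2\,\mathbb E\varphi_{\ell,i}(z)^2\to\beta_\ell\in[0,B^2].\tag{4}$$
The operator norms $\|G_\ell\|$ have bounded moments. This gives the uniform integrability needed to pass from convergence in probability to expectations.

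**Typical sets.** By (3), (4) and induction, each $Z_\ell$ with $\ell\ge1$ equals a standard Gaussian vector plus $o_P(\sqrt n)$. Hence there is a deterministic $\eta_n\to0$ such that, with probability tending to one, every $Z_\ell$ lies in
$$\mathcal T_\ell=\Big\{z:\ \|z\|\le2\sqrt{n_\ell},\ \ \big|\|\varphi_\ell(z)\|^2/n_\ell-1\big|\le\eta_n,\ \ |\langle u_\ell,\varphi_\ell(z)\rangle|\le\eta_n\sqrt n\Big\}.$$
For $\ell=L$ only the first condition is imposed. We include this property among those required of the sequence of values of $\mathcal M$.

**Two replicas.** For bounded $f\ge0$ with $\gamma(f)>0$, define
$$K_f(r)=\mathbb Ef(Z)f(Z'),\qquad \psi_f(r)=\log\frac{K_f(r)}{\gamma(f)^2},$$
where $Z,Z'$ are standard Gaussian vectors with $\mathbb EZZ'^\top=rI$. The function $\psi_f$ depends only on the probability measure $\nu\propto f\gamma$, so we also write $\psi_\nu$. By the Hermite expansion, $K_f$ is a power series with nonnegative coefficients. In particular $K_f(r)\le K_f(|r|)$, $\psi_\nu$ is nondecreasing on $[0,1]$, $\psi_\nu(0)=0$, and
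$$\psi_\nu'(0)=\Big\|\int z\,\nu(dz)\Big\|^2 .\tag{5}$$
If $\nu'\le t\nu$ are probability measures, then $\psi_{\nu'}\le\psi_\nu+2\log t$.

Let $f$ take values in $[0,1]$ and vanish outside $\mathcal T_{\ell+1}$. Let $z,z'\in\mathcal T_\ell$ and $R=\langle\varphi_\ell(z),\varphi_\ell(z')\rangle/n_\ell$. Uniformly in these choices,
$$\mathbb Ef(G_{\ell+1}\varphi_\ell(z))\le e^{o(n)}\gamma(f),\tag{6}$$
$$\mathbb Ef(G_{\ell+1}\varphi_\ell(z))f(G_{\ell+1}\varphi_\ell(z'))\le e^{o(n)}K_f(|R|)\qquad\text{if }|R|\le\tfrac12 .\tag{7}$$
Indeed, by (3) the two images are jointly Gaussian with independent coordinate pairs. Their means have norm $o(\sqrt n)$, their variances are $1+o(1)$, and their covariance is $R+o(1)$. On balls of radius $O(\sqrt n)$, these perturbations change the log-density by $o(n)$.

### A.2 Outline of the proof of Theorem 1

One proposition bounds what any decoder can achieve, and another evaluates the tied pass. Both start from an arbitrary layer $j$, which Appendix C will need.

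A *head at level $j$* is a random variable $\omega$ together with an event $\mathcal E$, of probability tending to one, such that given $\mathcal M$,
$$\mathbb P(\mathcal E,\ \omega\in d\omega'\mid x,G_1,\dots,G_j)=f^{\omega'}(Z_j)\,\Lambda(d\omega').$$
Here $\Lambda$ is $\sigma$-finite. Each $f^\omega$ takes values in $[0,1]$ and vanishes outside $\mathcal T_j$, and $\int f^\omega(z)\Lambda(d\omega)\le1$ for every $z$. The truncated likelihoods of the earlier layers are
$$f_j^\omega=f^\omega,\qquad f_\ell^\omega(z)=1_{\mathcal T_\ell}(z)\,f_{\ell+1}^\omega\big(G_{\ell+1}\varphi_\ell(z)\big).$$
For a fixed $\kappa\ge2B^2$ we write $w(r)=r+\kappa r^2$. We also fix $\bar r\in\{1/(8B),1/(16B)\}$.

**Proposition 5.** *Let $h,\underline A,\bar A$ be of exact order $n$, with $\varepsilon_j(h)\le c$ and $\varepsilon':=\varepsilon_j(\kappa\bar A)\le c$. Consider a head at level $j$ and numbers $A(\omega)\in[\underline A,\bar A]$. Suppose that every nonzero $f^\omega$ satisfies*
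$$\gamma(f^\omega)\ge e^{-h},\qquad \psi_{f^\omega}\le A(\omega)w+2\quad\text{on }[0,\bar r].$$
*Then with probability tending to one, for $1\le\ell\le j$,*
$$\gamma(f_\ell^\omega)\ge e^{-2h},\qquad \psi_{f_\ell^\omega}\le(1+C\varepsilon')\Pi_{\ell,j}A(\omega)\,w+2\cdot1_{\ell=j}\quad\text{on }[0,\bar r/2].\tag{8}$$
*If $x$ is Gaussian, then (8) also holds for $\ell=0$, and*
$$\mathbb E\big\|\mathbb E[x\mid\omega,\mathcal M,G_1,\dots,G_j]\big\|^2\le(1+C\varepsilon')\Pi_{0,j}\,\mathbb EA(\omega)+o(n).\tag{9}$$

**Proposition 6.** *Let $g_j\in\mathbb R^{n_j}$ be conditionally independent of $(G_1,\dots,G_j)$ given $(\mathcal M,Z_0,\dots,Z_j)$, with $g_j=O_P(\sqrt n)$ and $\langle v_j,g_j\rangle=o_P(\sqrt n)$. Define*
$$g_\ell=d_\ell\odot G_{\ell+1}^\top g_{\ell+1},\qquad p_\ell=\langle Z_\ell,g_\ell\rangle,\qquad q_\ell=\|g_\ell\|^2,$$
*so that $g_0=\mathsf T_jg_j/s_j$. Then for $\ell<j$,*
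$$g_\ell=d_\ell\odot\Big(\frac{p_{\ell+1}}{n_\ell}\varphi_\ell(Z_\ell)+\sqrt{\frac{q_{\ell+1}}{n_\ell}}\,\xi_\ell\Big)+o_P(\sqrt n),\tag{10}$$
*with $\xi_\ell$ standard Gaussian and independent of $(\mathcal M,Z_0,\dots,Z_j,g_{\ell+1})$. Moreover,*
$$p_\ell=\Pi_{\ell,j}p_j+o_P(n),\qquad q_\ell=\Pi_{\ell,j}\Big(q_j+p_j^2\sum_{i=\ell}^{j-1}\frac{\beta_i\Pi_{i,j}}{\lambda_i^2n_i}\Big)+o_P(n).\tag{11}$$

Proposition 6 uses Gaussian conditioning, as in Bolthausen (2014) and Li & Nguyen (2019). Organizing a second moment by the overlap, as we do for Proposition 5, is familiar from the Franz–Parisi method (Bandeira et al. (2022)).

### A.3 Proof of Proposition 5

The first lemma is related to Gaussian hypercontractivity (Nelson (1973)). What matters here is that its constant tends to one as $\rho\to0$.

**Lemma 7.** *For $0<r\le\rho\le1$,*
$$\psi_f(r)\le\frac r\rho\,\psi_f(\rho)\,\min\Big\{3,\frac1{1-\rho}\Big\}.$$

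*Proof.* Let $F(t,x)=\mathbb Ef(x+\sqrt{1-t}\,\xi)$, and let $X_t$ be standard Brownian motion. Then $K_f(t)=\mathbb EF(t,X_t)^2$. Both $F(t,X_t)$ and $\nabla F(t,X_t)$ are martingales, so for $t<1$,
$$K_f'=\mathbb E\|\nabla F\|^2,\qquad K_f''=\mathbb E\|\nabla^2F\|_{\mathrm F}^2 .$$
Put $V=\nabla\log F$. The matrix $\nabla^2\log F+I/(1-t)$ is a positive multiple of a covariance matrix. Hence
$$\|\nabla^2F/F\|_{\mathrm F}^2=\|VV^\top+\nabla^2\log F\|_{\mathrm F}^2\ge\|V\|^4-\frac{2\|V\|^2}{1-t}.$$
Average this under the probability measure with weight $F^2/K_f$, under which $\|V\|^2$ has mean $\psi_f'$. Jensen's inequality gives $\psi_f''\ge-2\psi_f'/(1-t)$.

So $\psi_f'/(1-t)^2$ is nondecreasing, which means that $\psi_f$ is a convex function of $1-(1-t)^3$. The claim follows from $\psi_f(0)=0$, $1-(1-r)^3\le3r$, and $1-(1-\rho)^3\ge\max\{\rho,3\rho(1-\rho)\}$. ∎

Next we treat one layer. Abbreviate $N=n_\ell$, $\lambda=\lambda_\ell$, $\varphi=\varphi_\ell$ and $G=G_{\ell+1}$.

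**Lemma 8.** *There is $C_1=C_1(B)$ with the following property. Let $h,A$ be of exact order $n$, with $\delta:=\sqrt{\kappa A/N}\le c$. Let $r',r''\in[\bar r/2,\bar r]$ satisfy $\sqrt\lambda\,r''+C_1\sqrt{h/N}\le r'$. Let $f$ be deterministic, take values in $[0,1]$ and vanish outside $\mathcal T_{\ell+1}$, with*
$$\gamma(f)\ge e^{-2h},\qquad \psi_f\le Aw+2\quad\text{on }[0,r'].$$
*Put $f^-(z)=1_{\mathcal T_\ell}(z)f(G\varphi(z))$, and fix $\eta>0$ with $\eta n\le A^2/N$. Call $G$ good if*
$$\gamma(f^-)\ge e^{-\eta n}\gamma(f),\qquad \psi_{f^-}\le(1+C\delta)\lambda Aw\quad\text{on }[0,r''].$$
*Then, uniformly in $f$,*
$$\mathbb E\big[\gamma(f^-)1_{G\text{ not good}}\big]\le e^{-\eta n+o(n)}\gamma(f).$$

*Proof.* **Step 1.** We locate the overlap. Let $Z,Z'$ have correlation $r\in[0,r'']$, and put $R=\langle\varphi(Z),\varphi(Z')\rangle/N$ and $\Gamma=\mathbb ER$. The Hermite expansion and (4) give
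$$0\le\Gamma\le\lambda r+(1-\lambda)r^2+o(1).$$
Since $r\le\sqrt\lambda/8$ and $\kappa\lambda\ge2$, it follows that
$$\Gamma\le\sqrt\lambda\,r+o(1),\qquad w(\Gamma)\le\lambda w(r)+o(1).\tag{12}$$
For the second bound, expanding and dividing by $(1-\lambda)r^2$ reduces the claim to $1+\kappa(2\lambda r+(1-\lambda)r^2)\le\kappa\lambda$, which holds in this range.

The summands of $R$ are independent and subexponential. Bernstein's inequality gives $c_1=c_1(B)$ such that
$$\mathbb P(|R-\Gamma|\ge t)\le2e^{-c_1Nt^2},\qquad 0\le t\le1 .$$

**Step 2.** We bound $\mathbb EK_{f^-}(r)$. Put $t_0=\sqrt{2h/(c_1N)}$ and $C_1=2\sqrt{2/c_1}$. By (6) and $f\le1$, pairs with $|R-\Gamma|>t_0$ contribute at most
$$2e^{-2h}e^{o(n)}\gamma(f)\le e^{o(n)}\gamma(f)^2 .$$
The other pairs have $|R|\le r'$ for large $n$, by (12). Apply (7) to them and split the range of $|R-\Gamma|$ into $n$ intervals. Their contribution is at most
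$$e^{o(n)}\gamma(f)^2\exp\Big(\max_{t\ge0}\big[Aw(\Gamma+t)-c_1Nt^2\big]\Big).$$
We may assume $\kappa A\le c_1N/2$. The maximum is then at most $Aw(\Gamma)+A^2(1+2\kappa\Gamma)^2/(2c_1N)$. Since $(1+2\kappa\Gamma)^2=1+4\kappa w(\Gamma)$, (12) yields
$$\mathbb EK_{f^-}(r)\le\gamma(f)^2e^{\Xi(r)+o(n)},\qquad \Xi(r)=(1+C\delta^2)\lambda Aw(r)+CA^2/N .$$

**Step 3.** We normalize. The event $\gamma(f^-)<e^{-\eta n}\gamma(f)$ contributes at most $e^{-\eta n}\gamma(f)$ to the expectation in the lemma. On its complement,
$$\gamma(f^-)e^{\psi_{f^-}(r)}=\frac{K_{f^-}(r)}{\gamma(f^-)}\le e^{\eta n}\frac{K_{f^-}(r)}{\gamma(f)}.$$
By Markov's inequality, the further event $\psi_{f^-}(r)>\Xi(r)+2\eta n$ contributes at most $e^{-\eta n+o(n)}\gamma(f)$. Take a union bound over a grid of mesh $1/n$ and use the monotonicity of $\psi_{f^-}$. Outside these events,
$$\psi_{f^-}\le(1+C\delta^2)\lambda Aw+CA^2/N\qquad\text{on }[0,r''].\tag{13}$$

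**Step 4.** We absorb the additive term. Let $\rho=\delta/\kappa\le r''$, so that $A^2/N=A\delta\rho$. For $r\ge\rho$, the additive term in (13) is at most $CA\delta w(r)$. For $r\le\rho$, Lemma 7 and (13) at $\rho$ give
$$\psi_{f^-}(r)\le\frac{r}{1-\rho}\big[(1+C\delta^2)(1+\delta)\lambda A+CA\delta\big].$$
Since $\lambda\ge B^{-2}$, both bounds are at most $(1+C\delta)\lambda Aw(r)$. ∎

*Proof of Proposition 5.* Define $r_0=\bar r/2$ and
$$r_{\ell+1}-\bar r/2=\sqrt{\lambda_\ell}\,(r_\ell-\bar r/2)+C_1\sqrt{h/n_\ell}.$$
Then $r_\ell-\bar r/2\le C_1B\varepsilon_j(h)\le\bar r/2$. So $(r',r'')=(r_{\ell+1},r_\ell)$ is admissible in Lemma 8.

Next define $A_j=A(\omega)$ and $A_\ell=(1+C\delta_\ell)\lambda_\ell A_{\ell+1}$, where $\delta_\ell^2=\kappa A_{\ell+1}/n_\ell$. As long as $A_{\ell+1}\le2\Pi_{\ell+1,j}\bar A$, we have $\delta_\ell\le C\sqrt{\kappa\bar A\Pi_{\ell,j}/n_\ell}$, and these bounds sum to at most $C\varepsilon'$. Downward induction therefore gives
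$$A_\ell\le(1+C\varepsilon')\Pi_{\ell,j}A(\omega).$$
Choose $\eta>0$ small enough for Lemma 8 at every layer, with $L\eta n\le h$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the events $Z_i\in\mathcal T_i$, $i<j$. For any event $\mathcal A$ determined by $(\omega,G_{\ell+1},\dots,G_j)$,
$$\mathbb P(\mathcal E'\cap\mathcal A)\le e^{o(n)}\int\mathbb E\big[\gamma(f_\ell^\omega)1_{\mathcal A}\big]\Lambda(d\omega).\tag{14}$$
For $\ell\ge1$ this follows by applying (6) to $Z_\ell$ given $Z_{\ell-1}$. For $\ell=0$ and Gaussian $x$ it is immediate.

Let $\mathcal A$ be the event that $G_j,\dots,G_{\ell+2}$ are good and $G_{\ell+1}$ is not. Given $\mathcal M$, the function $f^\omega_{\ell+1}$ is independent of $G_{\ell+1}$, so Lemma 8 applies to it. Since $\int\gamma(f_{\ell+1}^\omega)\Lambda(d\omega)\le1$, the right side of (14) is at most $e^{-\eta n+o(n)}$. A union bound over $\ell$ proves (8).

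Finally, let $x$ be Gaussian. Given $(\omega,\mathcal M,G_1,\dots,G_j)$ and $\mathcal E'$, the law of $x$ is proportional to $f_0^\omega\gamma$. By (5) and (8), its mean has squared norm at most $(1+C\varepsilon')\Pi_{0,j}A(\omega)$ with probability tending to one. Conditioning additionally on $1_{\mathcal E'}$ can only increase the left side of (9). The fourth moments of these conditional means are $O(n^2)$, so the exceptional event contributes $o(n)$. ∎

### A.4 Proof of Proposition 6

Condition on $(\mathcal M,Z_0,\dots,Z_j,g_j)$. The matrices remain independent. Each $G_{\ell+1}$ is known on the span of $u_\ell$ and $\varphi_\ell(Z_\ell)$, and is a fresh Gaussian matrix on the orthogonal complement. The vector $g_{\ell+1}$ is independent of this fresh part.

Suppose inductively that $\langle v_{\ell+1},g_{\ell+1}\rangle=o_P(\sqrt n)$. This number is the component of $G_{\ell+1}^\top g_{\ell+1}$ along $u_\ell$. The inner product of $G_{\ell+1}^\top g_{\ell+1}$ with $\varphi_\ell(Z_\ell)$ is $p_{\ell+1}$. Since $Z_\ell\in\mathcal T_\ell$ with probability tending to one, the projection onto the span equals
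$$\frac{p_{\ell+1}}{n_\ell}\varphi_\ell(Z_\ell)+o_P(\sqrt n).$$
The orthogonal part is $\sqrt{q_{\ell+1}/n_\ell}\,\xi_\ell$ with at most two directions removed. This proves (10).

For $\ell\ge1$, $Z_\ell$ is standard Gaussian up to $o_P(\sqrt n)$. Also $\varphi_{\ell,i}$ is centered and $\mathbb E[z\varphi_{\ell,i}(z)]=d_{\ell,i}$. Chebyshev's inequality, (4) and (10) give $\langle v_\ell,g_\ell\rangle=o_P(\sqrt n)$ and
$$p_\ell=\lambda_\ell p_{\ell+1}+o_P(n),\qquad q_\ell=\lambda_\ell q_{\ell+1}+\beta_\ell p_{\ell+1}^2/n_\ell+o_P(n).$$
These recursions also hold for $\ell=0$, where $\varphi_0$ is the identity and $\|x\|^2=n_0+o_P(n)$. Solving them gives (11). ∎

### A.5 Proof of Theorem 1

Put $\vartheta=1/(1+\Delta)$ and $\tilde y=(y-\mu_L)/s_L=Z_L+\sqrt\Delta\,\xi$. With respect to $\Lambda(d\tilde y)=(2\pi\Delta)^{-n_L/2}d\tilde y$, the likelihood of $Z_L$ is
$$\tilde f(z)=\exp\big(-\|\tilde y-z\|^2/(2\Delta)\big).$$
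We have $\|\tilde y\|^2=(1+\Delta)n_L+o_P(n)$, and hence $\gamma(\tilde f)=e^{-a/2+o_P(n)}$. The probability measure proportional to $\tilde f\gamma$ is $\mathcal N(g_L,(1-\vartheta)I)$ with $g_L=\vartheta\tilde y$. A Gaussian integral gives
$$\psi_{\tilde f}(r)=\frac{r\|g_L\|^2}{1+\vartheta r}-\frac{n_L}2\log(1-\vartheta^2r^2),\qquad \|g_L\|^2=Q_L+o_P(n).$$

Take $\kappa=2B^2$ and $\bar r=1/(8B)$. With probability tending to one, $\psi_{\tilde f}\le(1+\varepsilon)Q_Lw$ on $[0,\bar r]$. With probability tending to one, the same Gaussian measure also gives $\mathcal T_L$ mass at least $1/2$, by Markov's inequality.

Let $\omega=\tilde y$. Put $f^\omega=\tilde f1_{\mathcal T_L}$ when these properties hold and $\gamma(\tilde f)\ge2e^{-a}$, and $f^\omega=0$ otherwise. This is a head at level $L$ satisfying Proposition 5 with $h=a$, $A=(1+\varepsilon)Q_L$ and $\varepsilon'\le C\varepsilon$. Therefore
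$$\mathbb E\|\hat x^*\|^2\le(1+C\varepsilon)Q+o(n).$$

Now apply Proposition 6 to $g_L$, for which $g_0=\hat x$ and $p_L,q_L=Q_L+o_P(n)$. Since $\sum_{i<L}Q_i/n_i\le\varepsilon^2$, we get
$$\mathbb E\big[2\langle x,\hat x\rangle-\|\hat x\|^2\big]\ge(1-C\varepsilon^2)Q-o(n).$$
Both claims follow from the identity
$$0\le\mathbb E\|\hat x^*-\hat x\|^2=\mathbb E\|\hat x^*\|^2-\mathbb E\big[2\langle x,\hat x\rangle-\|\hat x\|^2\big].\qquad∎$$

## B Proof of Theorem 2

The first inequality is data processing. Use the vectors $g_\ell$ of Appendix A.5. By (11),
$$p_1=Q+o_P(n),\qquad q_1=\bar q+o_P(n),$$
for a deterministic $\bar q\in[Q,(1+C\varepsilon^2)Q]$. So (10) at $\ell=0$ gives the representation of $\hat x$. It remains to bound the information. The idea is that, for inference about $S$, the only useful row combination of $G_1$ is $\hat x=G_1^\top g_1$.

**Step 1.** We condition on the deeper layers. Write $G=G_1$ and $\Omega=(\mathcal M,G_2,\dots,G_L,y)$. Since $\|x\|^2=n_0$, the vector $Z_1=Gx$ is standard Gaussian, and $(Z_1,\Omega)$ is independent of $(S,x)$. Moreover, $\Omega$ depends on $G$ only through $Z_1$.

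Put $e=g_1/\|g_1\|$, which is a function of $\Omega$, and $\zeta=Q/\sqrt{\bar q}$. Then $\zeta^2\ge(1-C\varepsilon^2)Q$. For some $1\le t_n=o(\sqrt n)$, the following event $\mathcal E_1$ has probability tending to one: the event $\mathcal E'$ for the head of Appendix A.5 occurs, and
$$|\langle Z_1,e\rangle-\zeta|\le t_n,\qquad \big|\|g_1\|-\sqrt{\bar q}\big|\le t_n .$$
Let $\mathcal E_*$ require in addition that $\mathbb P(\mathcal E_1\mid\Omega)\ge1/2$ and that (8) holds at $\ell=1$. This event is determined by $(Z_1,\Omega)$, and its probability tends to one.

Given $\Omega$ and $\mathcal E_*$, let $\nu=f\gamma$ be the law of $Z_1$. It is supported on the slab $|\langle z,e\rangle-\zeta|\le t_n$, and is at most twice the probability measure proportional to $f_1^\omega\gamma$. Hence
$$f\le2e^{2a},\qquad \psi_\nu(\rho)\le(1+C\varepsilon+C\rho)\rho Q+O(1).\tag{15}$$
In Steps 2 and 3 we condition on $\Omega$ and $\mathcal E_*$. All estimates there are uniform in $\Omega$.

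**Step 2.** We remove the direction $e$. The density of an $r$-correlated Gaussian pair with respect to $\gamma\otimes\gamma$ factorizes over $e$ and $e^\perp$. For $|r|\le\rho$, the first factor on the slab is $e^{o(n)}m_r$, where
$$m_r=\exp\big(r\zeta^2/(1+r)\big).$$
Let $f^\perp$ be the density of the marginal of $\nu$ on $e^\perp$. Then $K_f(r)/m_r=e^{o(n)}K_{f^\perp}(r)$. Using $K_{f^\perp}(r)\le K_{f^\perp}(\rho)$ and (15), we obtain
$$\frac{K_f(r)}{m_r}\le e^{o(n)}\frac{K_f(\rho)}{m_\rho}\le e^{\Xi},\qquad \Xi=C(\varepsilon+\rho)\rho Q+o(n).\tag{16}$$

**Step 3.** We compare with a likelihood that uses one row combination. Let $\mathbb Q$ be the unconditional Gaussian law of $G$. Given $x$, the matrix $G$ has density $f(Gx)$ with respect to $\mathbb Q$. Given $S$, its density is $F(G,S)=\mathbb E[f(Gx)\mid S]$. Put $R=G^\top e$ and
$$Y(R,S)=1+\mathbb E\big[e^{\zeta\langle R,x\rangle-\zeta^2/2}\mid S\big],\qquad \bar Y(R)=\mathbb E_SY(R,S).$$
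In the definitions of $F$ and $Y$, only $x$ is averaged. Both $\log Y$ and $\log\bar Y$ are $O(n)$-Lipschitz in $R$, and $\mathbb E_{\mathbb Q}Y=2$.

Fix $x,x'$ with $r=\langle x,x'\rangle/n_0\in[-\rho,\rho]$. Write $R=R_\parallel(t,t')+R_\perp$, where $R_\parallel$ lies in the span of $x,x'$, $t=\langle R,x\rangle$ and $t'=\langle R,x'\rangle$. Under $\mathbb Q$, the vector $R_\perp$ is independent of $(Gx,Gx')$.

On the square $|t-\zeta|,|t'-\zeta|\le t_n$, the vector $R_\parallel$ varies by $o(1)$. So on this square $Y=e^{o(n)}Y_0$, where $Y_0=Y(R_\parallel(\zeta,\zeta)+R_\perp,S)$. Consequently,
$$\mathbb E_{\mathbb Q}\frac{f(Gx)f(Gx')}{Y}\le e^{o(n)}K_f(r)\,\mathbb E_{\mathbb Q}\frac1{Y_0},\qquad \mathbb E_{\mathbb Q}\frac{e^{\zeta t+\zeta t'-\zeta^2}}{Y}\ge e^{-o(n)}m_r\,\mathbb E_{\mathbb Q}\frac1{Y_0}.$$
For the second inequality, restrict to $|t-\zeta|,|t'-\zeta|\le1$, an event of probability $\exp(-\zeta^2/(1+r)+o(n))$.

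Now average over conditionally independent $x,x'$ given $S$. By (16), the pairs with $|r|\le\rho$ contribute to $\mathbb E_S\mathbb E_{\mathbb Q}[F^2/Y]$ at most
$$e^{\Xi+o(n)}\,\mathbb E_S\mathbb E_{\mathbb Q}\big[(Y-1)^2/Y\big]\le e^{\Xi+o(n)}.$$
The other pairs contribute at most $2$, by (2), (15) and $Y\ge1$. Jensen's inequality, under the true conditional law, gives
$$\mathbb E\log(F/Y)\le\Xi+o(n).$$
Let $P_G$ be the conditional law of $G$. The Donsker–Varadhan inequality gives $D(P_G\|\mathbb Q)\ge\mathbb E\log\bar Y(R)-\log2$. Hence the conditional mutual information between $S$ and $G$ is
$$\mathbb E\log F-D(P_G\|\mathbb Q)\le\mathbb E\log\frac{Y(R,S)}{\bar Y(R)}+\Xi+o(n).\tag{17}$$

**Step 4.** We remove the conditioning. Define
$$\Phi(T,S)=\log\frac{Y(T/\sqrt{\bar q},S)}{\bar Y(T/\sqrt{\bar q})}.$$
This function does not depend on $\Omega$, and $\mathbb E_Se^{\Phi(T,S)}=1$ for every $T$. Therefore $\mathbb E\Phi(\hat x,S)\le I(S;\hat x)$.

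On $\mathcal E_*$ we have $\hat x/\sqrt{\bar q}=(1+o(1))R$. By the Lipschitz bound, replacing the logarithm on the right of (17) by $\Phi(\hat x,S)$ costs $o(n)$ on average. Also $|\Phi(T,S)|\le O(\sqrt n)\|T\|+\log2$ and $\mathbb E\|\hat x\|^2=O(n)$, so $\mathbb E[|\Phi(\hat x,S)|1_{\mathcal E_*^c}]=o(n)$.

Since $(\Omega,1_{\mathcal E_*})$ is independent of $S$,
$$I(S;y,\Theta)\le I(S;G\mid\Omega,1_{\mathcal E_*}).$$
We have shown that $\mathcal E_*$ contributes at most $I(S;\hat x)+\Xi+o(n)$ to the right side.

For the complement, let $\tilde f_1\le1$ be the untruncated likelihood of $Z_1$. Given $\Omega$ and $\mathcal E_*^c$, the density of $Z_1$ with respect to $\gamma$ is at most $1/(\gamma(\tilde f_1)\,\mathbb P(\mathcal E_*^c\mid\Omega))$. The logarithm of this quantity bounds the conditional information. So $\mathcal E_*^c$ contributes at most
$$1+\mathbb E\big[1_{\mathcal E_*^c}\log(1/\gamma(\tilde f_1))\big].$$
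By Jensen's inequality, $\log(1/\gamma(\tilde f_1))\le\gamma(-\log\tilde f_1)$, which has second moment $O(n^2)$. The contribution is therefore $o(n)$. ∎

## C Proof of Theorem 4

### C.1 A decomposition of the posterior

The posterior at an intermediate layer need not be close to a Gaussian. We split it into a few pieces, each of whose two-replica functions is accounted for by one vector. The lemma is in the spirit of the decompositions of Eldan (2018) and Austin (2019), but we need errors relative to $\psi_\nu$ rather than to the dimension. We write $\nu_E=\nu(\cdot\mid E)$.

**Lemma 9.** *Fix $r_*\in(0,1/2]$. There are $c,C$ depending only on $r_*$ such that the following holds for fixed $\delta\le c$ and large $N$. Let $\nu$ be a probability measure on $\{\|z\|\le2\sqrt N\}\subset\mathbb R^N$ with bounded density, and suppose that*
$$\psi_\nu(r_*)\le M:=\delta^{14}N .$$
*Then there are at most $e^{C\delta M}$ disjoint sets $E_i$, covering all but $e^{-\delta^3M}$ of the mass, and vectors $g^i$, such that*
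$$\nu(E_i)\ge e^{-C\delta M},\qquad \|g^i\|^2\le CM,\qquad \langle z,g^i\rangle\ge\|g^i\|^2\ \text{ on }E_i,$$
$$\psi_{\nu_{E_i}}(r)\le(\|g^i\|^2+C\delta M)(r+C\delta^{-12}r^2)\quad\text{on }[0,r_*].$$
*The sets and vectors can be chosen measurably in $\nu$.*

*Proof.* **Step 1.** We record tail bounds. If $\nu(E)\ge e^{-M}$, then $\psi_{\nu_E}(r_*)\le3M$. For $Z\sim\nu_E$, put $U=\sqrt{r_*}Z+\sqrt{1-r_*}\,\xi$. The density of $U$ has squared $L^2(\gamma)$ norm at most $e^{3M}$. Cauchy–Schwarz gives, for every Borel set $\mathcal A$ and vector $t$,
$$\mathbb P(U\in\mathcal A)\le e^{3M/2}\gamma(\mathcal A)^{1/2},\qquad \mathbb Ee^{\langle t,Z\rangle}\le e^{3M/2+\|t\|^2/r_*}.\tag{18}$$
In particular, $\nu(\langle Z,v\rangle\ge s)\le e^{3M/2-r_*s^2/4}$ for unit $v$ and $s\ge0$.

**Step 2.** We construct the sets. Let $\mathcal R$ be the set not yet covered, and suppose $\nu(\mathcal R)\ge e^{-\delta^3M}$. We maintain a closed convex set $\mathcal C$, initially $\mathbb R^N$, its point $g$ of least norm, and $E=\mathcal R\cap\mathcal C$. If some unit vector $v$ violates
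$$\nu_E\big(\langle Z-g,v\rangle>\delta\sqrt M\big)\le e^{-\delta^3M},\tag{19}$$
we intersect $\mathcal C$ with $\{\langle z-g,v\rangle\ge\delta\sqrt M\}$. The set of violating $v$ is open, so we may take the first one in a fixed dense sequence. This makes the construction measurable.

Every $z\in\mathcal C$ satisfies $\langle z,g\rangle\ge\|g\|^2$, and hence $\|z\|^2\ge\|g\|^2+\|z-g\|^2$. So after $i$ cuts,
$$\|g\|^2\ge i\delta^2M,\qquad e^{-(i+1)\delta^3M}\le\nu(E)\le e^{3M/2-r_*\|g\|^2/4}.$$
For small $\delta$ this forces $i\le C\delta^{-2}$. The process therefore stops, with $\nu(E)\ge e^{-C\delta M}$, $\|g\|^2\le CM$, and (19) valid for all unit $v$. We remove $E$ from $\mathcal R$ and repeat. It remains to bound $\psi_{\nu_E}$.

**Step 3.** We show that small tilts barely move the mean. Put $\rho=\delta^{11}$, so that $\rho\sqrt N=\delta^4\sqrt M$. Let $\|t\|\le8\delta^4\sqrt M$ and $0\le s\le\rho^2$. We claim that the mean of $\nu_E$ tilted by
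$$V=e^{\langle t,Z-g\rangle-s\|Z\|^2}$$
lies within $2\delta\sqrt M$ of $g$.

Applying (19) in the direction $-t$ gives $\mathbb EV\ge e^{-C\delta^4M}$. Jensen's inequality and (18) give
$$\mathbb EV^2\le\big(\mathbb Ee^{2\delta^{-4}\langle t,Z-g\rangle}\big)^{\delta^4}\le e^{C\delta^4M}.$$
By Cauchy–Schwarz, each half-space in (19) has tilted mass at most $e^{C\delta^4M-\delta^3M/2}$, which is exponentially small in $N$. Since $\|Z-g\|\le C\sqrt N$, the claim follows.

Integrating the claim along a ray, with $s=0$, also gives
$$\log\mathbb Ee^{\langle t,Z\rangle}\le\langle t,g\rangle+2\delta\sqrt M\,\|t\|.\tag{20}$$

**Step 4.** We bound $\psi_{\nu_E}$ at $\rho'=\rho\sqrt{r_*}$. Let $F$ be the density of $\rho Z+\sqrt{1-\rho^2}\,\xi$ with respect to $\gamma$. The Hermite expansion shows that $e^{\psi_{\nu_E}(\rho')}=\mathbb EF(U)$. Explicitly,
$$F(x)=(1-\rho^2)^{-N/2}\int\exp\Big(\frac{2\rho\langle x,z\rangle-\rho^2\|x\|^2-\rho^2\|z\|^2}{2(1-\rho^2)}\Big)\nu_E(dz).$$

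Let $\mathbb B$ be the ball of radius $4\sqrt N$. We have $F(x)\le e^{4\rho\sqrt N\|x\|+\rho^2N}$ and $\|U\|\le2\sqrt N+\|\xi\|$. Cauchy–Schwarz therefore gives
$$\mathbb E[F(U)1_{U\notin\mathbb B}]\le e^{C\rho N-N/4}\le1 .$$

On $\mathbb B$ we have $\nabla\log F(x)=\rho(\bar z(x)-\rho x)/(1-\rho^2)$, where $\bar z(x)$ is a tilted mean covered by Step 3. Hence
$$H(x)=\log F(x)-\rho\langle g,x\rangle$$
is $C\rho\delta\sqrt M$-Lipschitz on $\mathbb B$. Since $\gamma(F)=1$ and $\gamma(\langle g,x\rangle\ge0)\ge1/2$, the set $\mathcal A=\{x\in\mathbb B:H(x)\le\log8\}$ has $\gamma(\mathcal A)\ge1/4$. Gaussian isoperimetry and (18) give
$$\mathbb P\big(\mathrm{dist}(U,\mathcal A)>1+s\big)\le e^{3M/2-s^2/4}.$$
It follows that $\mathbb E[e^{2H(U)}1_{U\in\mathbb B}]\le e^{C\rho\delta M}$. By (20), we also have $\mathbb Ee^{2\rho\langle g,U\rangle}\le e^{2\rho'\|g\|^2+C\rho\delta M}$. One more application of Cauchy–Schwarz yields
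$$\psi_{\nu_E}(\rho')\le\rho'(\|g\|^2+C\delta M).$$

For $r\le\rho'$, the required bound now follows from Lemma 7. For $\rho'\le r\le r_*$, the same lemma gives
$$\psi_{\nu_E}(r)\le9Mr/r_*\le\delta M\cdot C\delta^{-12}r^2 .\qquad∎$$

### C.2 Proof of Theorem 4

Constants may now depend on $(B,\alpha,\Delta)$. The geometric growth of the widths towards the input gives
$$\sum_{\ell<j}\frac1{n_\ell}\le\frac C{n_j},\qquad \varepsilon_j(t)\le C\sqrt{t/n_j},\qquad n_{L-k}\ge\alpha^{-k}n_L .\tag{21}$$

**Step 1.** We treat the last few layers crudely. Fix a large constant $k_1$, and let $j_1=L-k_1$ and $\omega=(\tilde y,G_{j_1+1},\dots,G_L)$. Let $\Lambda$ be the product of the measure in Appendix A.5 and the conditional law of these matrices. Write $Z_L(z)$ for the output when $Z_{j_1}=z$, and set
$$f^\omega(z)=1_{\mathcal T_{j_1}}(z)\exp\big(-\|\tilde y-Z_L(z)\|^2/(2\Delta)\big).$$

The set $\{\|\tilde y\|^2\le2(1+\Delta)n_L\}$ has $\Lambda$-measure at most $e^a$, and its probability tends to one. By (6), the probability that $\gamma(f^\omega)<e^{-2a}$ is therefore at most $e^{-a+o(n)}+o(1)$. We replace $f^\omega$ by zero in that case.

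Otherwise $f^\omega\le1$ gives $\psi_{f^\omega}(1)\le2a$, and Lemma 7 gives $\psi_{f^\omega}(r)\le6ar$. By (21), for large $k_1$ Proposition 5 applies with $h=2a$, $A=6a$, $\kappa=2B^2$ and $\bar r=1/(8B)$.

Put $r_*=1/(16B)$. Since $\Pi_{j_1,L}\ge B^{-2k_1}$, we obtain $\mathbb E\|\hat x^*\|^2\le CQ+o(n)$. With probability tending to one, we also have
$$\gamma(f_j^\omega)\ge e^{-4a},\qquad \psi_{f_j^\omega}(r_*)\le C_2Q_j\qquad\text{for }1\le j<j_1,\tag{22}$$
for a constant $C_2$.

By (11) and (21), $\mathbb E\langle x,\hat x\rangle=Q+o(n)$ and $\mathbb E\|\hat x\|^2\le CQ+o(n)$. Taking $t$ to be a small constant proves (a).

**Step 2.** We reveal which piece of the posterior contains the truth. Let $j=L-k$ with $k\ge k_0>k_1$, and put
$$N=n_j,\qquad M=C_2Q_j,\qquad \delta=(M/N)^{1/14}\le C\alpha^{k/14}.$$
When (22) holds at level $j$, apply Lemma 9 to the probability measure proportional to $f_j^\omega\gamma$. The resulting sets $E_i$ and vectors $g^i$ depend only on $\tilde y$, $\mathcal M$ and $G_{j+1},\dots,G_L$.

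Let $J$ be the index of the set containing $Z_j$. If there is no such set, put $J=0$ and $g^0=0$. By (6), as in (14), we have $\mathbb P(J=0)\le e^{-\delta^3M+o(n)}+o(1)$.

Then $(\tilde y,G_{j+1},\dots,G_L,J)$ is a head at level $j$, with likelihoods $f_j^\omega1_{E_i}$ and counting measure on the index. For large $k_0$ it satisfies Proposition 5 with
$$h=5a,\qquad A=\|g^J\|^2+C\delta M,\qquad \bar A=CM,\qquad \kappa=C\delta^{-12},\qquad \bar r=r_* .$$
Indeed, (21) gives $\varepsilon_j(h)\le C\alpha^{k/2}$ and $\varepsilon_j(\kappa\bar A)\le C\delta$. Writing $\hat x^J=\mathbb E[x\mid y,\Theta,J]$, we conclude that
$$\mathbb E\|\hat x^J\|^2\le\Pi_{0,j}\big(\mathbb E\|g^J\|^2+C\delta M\big)+o(n).\tag{23}$$

**Step 3.** We match this bound with a tied pass. Let $g_j$ be the projection of $g^J$ orthogonally to $v_j$, and apply Proposition 6 to it. The component of $Z_j$ along $v_j$ is $o_P(\sqrt n)$. Lemma 9 therefore gives
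$$p_j\ge\|g^J\|^2-o_P(n),\qquad q_j\le\|g^J\|^2 .$$
Also $|p_j|\le C\sqrt{MN}=C\delta^7N$ with probability tending to one. By (11) and (21),
$$2p_0-q_0\ge\Pi_{0,j}\big(2p_j-C\delta^7|p_j|-q_j\big)-o_P(n)\ge\Pi_{0,j}\big(\|g^J\|^2-C\delta M\big)-o_P(n).$$
The vector $g_0$ is a function of $(y,\Theta,J)$. Taking expectations and subtracting from (23), we get
$$\mathbb E\|\hat x^J-g_0\|^2=\mathbb E\|\hat x^J\|^2-\mathbb E[2p_0-q_0]\le C\delta\,\Pi_{0,j}M+o(n)\le C\alpha^{k/14}Q+o(n).$$

Finally, take conditional expectations given $(y,\Theta)$. This sends $\hat x^J$ to $\hat x^*$, and sends $g_0$ to $\mathsf T_j\bar g$ with $\bar g=\mathbb E[g_j\mid y,\Theta]/s_j$. By Jensen's inequality the mean squared distance does not increase. The vector $\bar g$ is a convex combination of the rescaled projections of the $g^i$. Their number is at most $1+e^{C\delta M}\le\exp(C\alpha^{k/14}n_L)$ for large $n$. This proves (b). ∎
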